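# The Value of Preview in Constrained Optimal Control: Power Laws Attained by the Proportional-Integral Projected Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained predictive control is the steering of a linear plant under hard convex constraints by a controller that sees costs and constraints only $N$ samples ahead. We study its loss against the clairvoyant optimum, for smooth strongly convex costs and under Slater's condition alone. The loss is governed by an index $\nu$ of the plant, computed from the symbol of the constraint matrix, which is infinite or a rational number at least one. We build a controller from the proportional-integral projected gradient method (PIPG). It uses $O(k)$ stage projections per sample, satisfies every constraint exactly, and loses $O(k^{-2}+N^{-2\nu})$ per sample. If the plant has one constrained output, or consists of two or more identical axes, no controller improves on $N^{-2\nu}$. Every rational $\nu\ge1$ occurs. The optimal loss is of order $N^{-2}$ for force-limited oscillating masses and $N^{-4}$ for a thrust-limited quadrotor.

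## 1 Introduction

Constrained predictive control is the online solution of the problem

$$
\begin{array}{ll}
\text{minimize} & \sum_t f_t(z_t),\qquad z_t=(x_t,u_t),\\
\text{subject to} & x_{t+1}=Ax_t+Bu_t,\quad x_0=0,\quad y_t=Ez_t\in\mathbb Y_t,
\end{array}\tag{1}
$$

where $x_t\in\mathbb R^{n_x}$ is the state, $u_t\in\mathbb R^{n_u}$ the input, and $y_t\in\mathbb R^{n_y}$ the constrained output. At time $t$ the controller knows the convex costs $f_s$ and the convex sets $\mathbb Y_s$ only for $s\le t+N$. Its *loss* is its cost minus the optimal value of (1).

Yu et al. (2021) introduced the proportional-integral projected gradient method (PIPG) for conic problems such as (1). They bounded its primal-dual gap and constraint violation on one fixed problem, and left its real-time use open. Real-time use raises further issues. The designer must choose the preview $N$ and the number of iterations, and the applied inputs must be feasible although the iterates are not.

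Existing theory shows that the loss decays exponentially in $N$ when there are no constraints, or when the active constraints are uniformly linearly independent. This independence fails as soon as the input of an integrator, an undamped oscillator or a point-mass vehicle saturates over a long interval. Table 1 summarizes the situation.

**Table 1.** Guarantees for problem (1).

| Method | Hard constraints | Condition on constraints | Work per sample | Loss per sample |
|---|---|---|---|---|
| Gradient-based control (Li et al., 2019) | none | not applicable | $O(N)$ | $O(e^{-cN})$ |
| Model predictive control (Lin et al., 2022) | satisfied | uniform regularity of active constraints | one exact solve | $O(e^{-cN})$ |
| PIPG (Yu et al., 2021) | satisfied in the limit | saddle point | offline | not analyzed |
| This work | satisfied | Slater | $O(k)$, $k\ge N$ | $O(k^{-2}+N^{-2\nu})$ |

What, then, is preview worth for a given plant whose constraints may be degenerate? We answer with a frequency-domain function $\Lambda$ of the plant, which vanishes near zero or behaves like $\gamma^{2\nu}$ with $\nu\ge1$ rational.

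1. Data at distance $\ell$ affect an optimal trajectory by $O(\ell^{-\nu})$, in root mean square over $\ell$ samples, whichever constraints are active.
2. For every controllable plant, a controller built from PIPG satisfies all constraints and loses $O(k^{-2}+N^{-2\nu})$ per sample.
3. For plants with one constrained output, and for plants made of identical axes, the optimal loss per sample is $\Theta(\Lambda(1/N))=\Theta(N^{-2\nu})$ when $\nu$ is finite. Every rational exponent $2\nu\ge2$ occurs.

To our knowledge, the index and these plant-dependent laws are new.

Section 2 fixes the model and discusses earlier work. Section 3 presents the controller and the results, Section 4 applies them, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

Sequences are indexed by $\mathbb Z$, and intervals are finite sets of consecutive integers. We write $\|w\|_I^2=\sum_{t\in I}\|w_t\|^2$ and drop the subscript when the sum is over $\mathbb Z$. The set of integers within distance $\ell$ of $I$ is $I[\ell]$. Scalar sequences multiply vector sequences stage by stage, and $\Delta\chi_t=\chi_{t+1}-\chi_t$. We use $\pi$ for Euclidean projection, $\mathsf H$ for conjugate transpose, and $a_-=\max\{-a,0\}$.

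**Assumption 1.** There are $\mu,\lambda,G,r>0$ such that the following hold.

1. The pair $(A,B)$ is controllable and $E$ has full row rank.
2. Each $f_t$ is $\mu$-strongly convex and $\lambda$-smooth, with $f_t(0)=0$ and $\|\nabla f_t(0)\|\le G$.
3. Each $\mathbb Y_t$ is closed and convex, and contains the ball of radius $r$ about the origin.

A *task* is a sequence $(f_t,\mathbb Y_t)$ satisfying items 2 and 3. Item 3 is Slater's condition in coordinates centered on a known safe trajectory, such as hovering. The centering also removes known affine terms from the dynamics.

Let $d=n_x$ and fix a gain $F$ with $(A+BF)^d=0$. We call $(A,B,E,F)$ the *plant*. In terms of $\xi_t=u_t-Fx_t$, its trajectories are

$$
z_t=(M\xi)_t=\sum_{i=0}^dM_i\xi_{t-i},\qquad y_t=(H\xi)_t=\sum_{i=0}^dH_i\xi_{t-i},\qquad H_i=EM_i .
$$

The adjoint of $H$ is $(H^\top w)_t=\sum_iH_i^\top w_{t+i}$. Since $\xi_t=[-F\ \ I]z_t$, the total cost $f(\xi)=\sum_tf_t((M\xi)_t)$ is $\bar\mu$-strongly convex and $\bar\lambda$-smooth, and $\|H\xi\|^2\le\sigma\|\xi\|^2$, where

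$$
\bar\mu=\frac{\mu}{1+\|F\|^2},\qquad\bar\lambda=\lambda\Big(\sum_i\|M_i\|\Big)^2,\qquad\sigma=\Big(\sum_i\|H_i\|\Big)^2 .
$$

Every output value is reachable, so there is $h_0>0$ with

$$
\sum_i\|H_i^\top v\|^2\ge h_0\|v\|^2\quad\text{for all }v.\tag{2}
$$

For an interval $W$, let $\mathcal P(W)$ be the problem of minimizing $f(\xi)$ over $\xi$ supported in $W$, subject to $H\xi\in\mathbb Y=\prod_t\mathbb Y_t$. It involves only the stages in $W+\{0,\dots,d\}$. By Slater's condition, its solution $\xi$ has a multiplier $w$, supported on those stages, such that

$$
M^\top g+H^\top w=0\ \text{ on }W,\qquad g_t=\nabla f_t(z_t),\qquad\langle w_t,y_t-y\rangle\ge0\ \text{ for all }y\in\mathbb Y_t.\tag{3}
$$

We call $(\xi,w)$ an *optimal pair*.

The precise form of (1) is $\mathcal P([0,T))$, so after time $T$ the feedback $F$ brings the plant to rest. Outside $[0,T+d)$ we set $f_t=\frac\mu2\|\cdot\|^2$ and $\mathbb Y_t=\mathbb R^{n_y}$. A *controller with preview $N$* chooses $\xi_t$, possibly at random, from the stages up to $t+N$, and must be feasible for every task. The optimal loss per sample is

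$$
\mathcal L(N)=\limsup_{T\to\infty}\ \frac1T\ \inf_{\text{controllers}}\ \sup_{\text{tasks}}\ \mathbb E\big[f(\xi)-\min\mathcal P([0,T))\big].
$$

Constants $C,c>0$ may change from line to line. They depend on the plant, on $\mu,\lambda,G,r$, and on the exponent $\nu$ below, but never on the task, $T$, $N$ or $k$.

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. A sequence $\chi$ with values in $[0,1]$ is *$\ell$-slow* if $|\Delta^j\chi|\le C_\phi\ell^{-j}$ for $1\le j\le d$. We take $C_\phi$ large enough to cover all sequences built from $\phi$ below. For $\ell\ge8d$, a product of translates of $\phi(\pm2t/\ell)$ gives a *cutoff for $(I,\ell)$*: an $\ell$-slow sequence equal to $1$ on $I[d]$ and to $0$ outside $I[\ell-2d]$.

### 2.2 Related work

#### 2.2.1 Online control with predictions

Li et al. (2018, 2019) and Yu et al. (2020) prove exponential upper and lower bounds in settings without hard constraints that couple the stages. Lin et al. (2022) convert summable sensitivity bounds into loss bounds for model predictive control. For constrained plants, they obtain such bounds from regularity assumptions on the active constraints, in line with Shin et al. (2022). Badiei et al. (2015) study averaged plans under ramp constraints. Nonhoff and Müller (2020) treat state and input constraints without preview.

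#### 2.2.2 First-order methods in real time

Yoshida et al. (2019), Liao-McPherson et al. (2020) and Shi et al. (2022) study stability or recursive feasibility when few iterations are run per sample. Our concern is the order of the loss. Lemma 2 below adapts the analysis of Yu et al. (2021), which is close to that of Chambolle and Pock (2016). It extracts feasibility from a gap bound in the standard way (Xu, 2017).

#### 2.2.3 Borrowed techniques

Overlapping plans appear in Lin et al. (2012) and Shin et al. (2019). Moving toward a Slater point goes back to Robinson (1975), and exponential weights to Combes and Thomas (1973). Theorem 1 is a discrete Caccioppoli inequality, iterated as in Giaquinta (1983). The comparison of a symbol with its derivatives follows Hörmander (1955). The lower bound uses the sign lemma of Bang (1951).

## 3 Proportional-integral projected gradient control

The *symbol* of the constraints is the matrix polynomial $\Pi(\zeta)=\sum_iH_i^\top\zeta^i$. With $\Pi^{(j)}$ its $j$-th derivative, define

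$$
\Lambda(\gamma)=\max\Big\{0,\ \max_{|\zeta|=1,\ \|v\|=1}\Big[\sum_{j=1}^d\gamma^{2j}\|\Pi^{(j)}(\zeta)v\|^2-\|\Pi(\zeta)v\|^2\Big]\Big\},\tag{4}
$$

where $\zeta\in\mathbb C$ and $v\in\mathbb C^{n_y}$.

**Proposition 1.**

1. Either $\Lambda(\gamma)=(c+o(1))\gamma^{2\nu}$ as $\gamma\downarrow0$, with $c>0$ and $\nu\ge1$ rational, or $\Lambda$ vanishes near $0$, in which case we set $\nu=\infty$. We call $\nu$ the *index* of the plant.
2. The index is infinite exactly when $\Pi(\zeta)$ is injective for all $|\zeta|=1$. If $v\neq0$ and $\Pi(\cdot)v$ has a zero of order $m\ge 1$ on the unit circle, then $\nu\le m$.
3. If $n_y=1$, the index is the least order of a zero of $\Pi$ on the unit circle.
4. The index of a direct sum of plants is the least of their indices.
5. Every rational number at least $1$ is the index of some plant.

*Proof.* Appendix A.

When the index is infinite, $\nu$ will denote any fixed number at least $1$ in the upper bounds. In all cases $\Lambda(\gamma)\le C\gamma^{2\nu}$ on $(0,1]$.

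The controller computes its plans with the following form of PIPG.

**Algorithm 1** (PIPG on a window $W$). Set $\xi^1=0$, $v^1=0$, $\beta^j=\frac{(j+1)\bar\mu}{2\sigma}$ and $\alpha^j=\frac1{\bar\lambda+\sigma\beta^j}$. For $j=1,\dots,k$, compute

$$
\begin{aligned}
y^{j+1}&=\pi_{\mathbb Y}[H\xi^j+v^j/\beta^j],\\
w^{j+1}&=v^j+\beta^j(H\xi^j-y^{j+1}),\\
\xi^{j+1}&=\xi^j-\alpha^j\mathbf 1_W\big(\nabla f(\xi^j)+H^\top w^{j+1}\big),\\
v^{j+1}&=v^j+\beta^j(H\xi^{j+1}-y^{j+1}).
\end{aligned}
$$

Return the average $\bar\xi$ of the $\xi^{j+1}$ with weights $\omega_j=j+2\bar\lambda/\bar\mu$.

If $\mathbb Y$ is a translated cone, Moreau's decomposition turns these updates into those of Yu et al. (2021).

The controller also needs a bound that is independent of the window.

**Lemma 1.** There is a constant $b$ such that every optimal pair of every $\mathcal P(W)$ satisfies $\|\xi_t\|\le b$ and $\|w_t\|\le b$ for all $t$.

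*Proof.* Appendix B.

**Algorithm 2** (PIPG control). Let $\ell$ be the largest power of two not exceeding $N/20$. Fix $q\in(0,1)$ with $(q^{-d}-1)\sqrt\sigma(b+1)\le r/2$. For $i\in\mathbb Z$ let

$$
W_i=[(i-12)\ell,(i+12)\ell],\quad J_i=[i\ell-d,(i+1)\ell],\quad\phi^{(i)}_t=\phi(t/\ell-i),\quad\chi^{(i)}=\phi^{(i-1)}-\phi^{(i)}.
$$

1. *Plan.* Let $\bar\xi^{(i)}$ be the output of Algorithm 1 on $W_i$.
2. *Correct.* With $\rho=\bar\xi^{(i+1)}-\bar\xi^{(i)}$, let $c^{(i)}=H(\phi^{(i)}\rho)-\phi^{(i)}H\rho$. Let $\delta^{(i)}$ minimize $\|\delta\|^2+\ell^{2\nu}\|c^{(i)}-H\delta\|^2$ over $\delta$ supported in $J_i[2\ell]$.
3. *Blend.* Let $\xi^{\rm a}=\sum_i\big(\chi^{(i)}\bar\xi^{(i)}-\delta^{(i)}\big)$.
4. *Clip.* For $t\in[0,T)$, let $\xi^{\rm b}_t$ be the projection of $\xi^{\rm a}_t$ onto the ball of radius $b+1$ about the origin. For other $t$, let $\xi^{\rm b}_t=0$.
5. *Repair.* With $a_s=\operatorname{dist}((H\xi^{\rm b})_s,\mathbb Y_s)$, let
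$$
\theta_t=\max\Big\{q^\ell,\ \max_{|s-t|<\ell}q^{|s-t|}\min\{1,2a_s/r\}\Big\}.
$$
Apply $u_t=Fx_t+\xi_t$, where $\xi_t=(1-\theta_t)\xi_t^{\rm b}$.

**Remark 1.** Step 2 is a banded least-squares problem whose matrix is the same for all $i$ and all tasks, so it can be factored offline. It cancels most of the constraint violation caused by blending. Without it, our estimates give only $N^{-\nu-1}$ in place of $N^{-2\nu}$.

We measure errors relative to an optimal pair $(\xi^\star,w^\star)$, with $y^\star=H\xi^\star$, by

$$
\psi_t(y)=(b+1)\operatorname{dist}(y,\mathbb Y_t)+\langle w^\star_t,y^\star_t-y\rangle,\qquad
\Psi(\xi)=\|\xi-\xi^\star\|^2+\sum_t\psi_t((H\xi)_t).\tag{5}
$$

Each $\psi_t$ is convex and $(2b+1)$-Lipschitz. By (3) and Lemma 1, $\psi_t(y)\ge\operatorname{dist}(y,\mathbb Y_t)$.

**Lemma 2.** Relative to an optimal pair of $\mathcal P(W)$, the output of Algorithm 1 satisfies $\Psi(\bar\xi)\le C|W|/k^2$.

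*Proof.* Appendix C.

When the constraints are degenerate, the trajectory determines $H^\top w$ but gives little control of $w$. The next lemma shows that the cost of localizing $w$ can still be charged almost entirely to $H^\top w$. This is where the index enters.

**Lemma 3.** For each $\eta>0$ there is $C_\eta$ such that

$$
\|H^\top(\chi w)-\chi H^\top w\|_I^2\le\eta\|H^\top w\|^2_{I[2\ell]}+C_\eta\ell^{-2\nu}\|w\|^2_{I[2\ell]}
$$

for every power of two $\ell\ge d$, interval $I$, $\ell$-slow sequence $\chi$ and sequence $w$.

*Proof.* Appendix D.

Our first theorem bounds the influence of distant data.

**Theorem 1.** Let Assumption 1 hold and let $\ell$ be a power of two. Consider two tasks that agree on $I[8\ell]$, and optimal pairs $(\xi',w')$ and $(\xi'',w'')$ for them on windows containing $I[8\ell]$. Then

$$
\sum_{t\in I}\Big(\|z'_t-z''_t\|^2+\langle w'_t-w''_t,\ y'_t-y''_t\rangle\Big)\le C\,\ell^{-2\nu}\,\big|I[8\ell]\big|,
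$$

and each inner product is nonnegative.

*Proof.* Appendix E.

The second theorem is the closed-loop guarantee.

**Theorem 2.** Let Assumption 1 hold and let $k\ge N\ge320d$. Algorithm 2 uses preview $N$, satisfies $y_t\in\mathbb Y_t$ for all $t$, and

$$
f(\xi)-\min\mathcal P([0,T))\le C\,T\big(k^{-2}+N^{-2\nu}\big)+CN .
$$

After a bounded number of plans computed before time $0$, each sample requires $O(k)$ stage gradients, stage projections and arithmetic operations.

*Proof.* Appendix F.

The third theorem shows that more computation cannot improve the dependence on $N$.

**Theorem 3.** Let Assumption 1 hold. There is $G_0$, depending only on the plant, such that the following hold whenever $G\ge G_0\mu r$.

1. If $\Pi(\cdot)v$ has a zero of order $m\ge1$ on the unit circle for some real $v\ne0$, then $\liminf_NN^{2m}\mathcal L(N)>0$.
2. If the plant is a direct sum of two or more copies of one plant of finite index $\nu$, then $\liminf_NN^{2\nu}\mathcal L(N)>0$.
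3. For a single-input chain of $m$ integrators with $y=u$, the bound in item 1 holds already for tasks with $\mathbb Y_t=[-r,r]$ throughout.

The hard tasks have quadratic tracking costs, and their constraints may be revealed in advance.

*Proof.* Appendix G.

Taking $k=\lceil N^\nu\rceil$ in Theorem 2 and using Proposition 1 gives the law announced in the introduction.

**Corollary 1.** Let $G\ge G_0\mu r$. Suppose the plant has finite index, and either has one constrained output or is a direct sum of two or more identical plants. Then

$$
\mathcal L(N)=\Theta\big(\Lambda(1/N)\big)=\Theta\big(N^{-2\nu}\big).
$$

Every rational number at least $2$ is the exact exponent of $\mathcal L$ for some plant. For a plant of infinite index, $\mathcal L(N)$ decays faster than every power of $N$.

**Remark 2.** With $k=N$, the work per sample is that of a bounded number of PIPG iterations on a horizon of length $N$. The controller is then exactly feasible and loses $O(N^{-2})$ per sample on every plant. In general, a loss of $\epsilon$ per sample is achieved with preview $O(\epsilon^{-1/(2\nu)})$ and $O(\epsilon^{-1/2})$ stage projections per sample.

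## 4 Applications to constrained optimal control

Suppose that only the input is constrained, so $y=u$. Then $\Pi(\zeta)^\top=I+\zeta F(I-\zeta(A+BF))^{-1}B$. Since $A+BF$ is nilpotent,

$$
\det\Pi(\zeta)=\det(I-\zeta A).\tag{6}
$$

The index is therefore finite exactly when $A$ has an eigenvalue on the unit circle. For a single input, it is the size of the *smallest* Jordan block on the circle. A saturated chain of $m$ integrators has optimal loss $\Theta(N^{-2m})$.

We now apply the results to the two plants of Yu et al. (2021), taking $G\ge G_0\mu r$.

### 4.1 Oscillating masses

An orthogonal change of coordinates splits the chain of masses into single-input undamped oscillators with frequencies in $(0,2)$. At the sampling period $0.25$ used there, each has two simple eigenvalues on the unit circle. With limits on the forces, (6) gives $\nu=1$. Theorem 2 and item 1 of Theorem 3 give $\mathcal L(N)=\Theta(N^{-2})$.

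### 4.2 Quadrotor

Relative to hovering, the point-mass quadrotor is three identical double integrators. Suppose that only the thrust is constrained, by convex sets that contain the hovering thrust with a margin. The bounds on magnitude, tilt and vertical component in Yu et al. (2021) are of this kind. Then $\Pi(\zeta)=(1-\zeta)^2I_3$, so $\nu=2$ and $\mathcal L(N)=\Theta(N^{-4})$.

Now let the velocity be constrained too. The symbol of one velocity component is a multiple of $\zeta(1-\zeta)$, which has a simple zero at $1$. Hence $\nu=1$ and $\mathcal L(N)=\Theta(N^{-2})$. Admitting speed limits raises the preview needed for a worst-case loss of $\epsilon$ from order $\epsilon^{-1/4}$ to order $\epsilon^{-1/2}$.

## 5 Conclusions

Under Slater's condition, the value of preview is controlled by a rational index of the constraint symbol. PIPG attains the resulting rate while satisfying the constraints exactly.

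Three matters remain open. For a single copy of a plant with several constrained outputs, our bounds match only when item 1 of Theorem 3 applies with $m=\nu$. We do not claim that the term $k^{-2}$ is optimal for a fixed plant. We have also assumed exact previews and a known safe trajectory.

## Appendix A. Proof of Proposition 1

*Item 1.* The function $\Lambda$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on $(0,1)$ either vanishes near $0$ or equals $(c+o(1))\gamma^a$ with $c\ne0$ and $a$ rational (van den Dries and Miller, 1996). By (4), $\Lambda(\gamma)=O(\gamma^2)$, so $a\ge2$.

*Item 2.* If $\Pi$ is injective on the circle, then $\|\Pi(\zeta)v\|\ge c$ in (4), and $\Lambda$ vanishes near $0$. Otherwise some $\Pi(\cdot)v$ with $v\neq0$ has a zero on the circle, whose order $m$ is finite by (2). Evaluating (4) at that zero gives $\Lambda(\gamma)\ge c\gamma^{2m}$.

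*Item 3.* At a small distance $s$ from a zero of order $m$, we have $\|\Pi\|\ge cs^m$ and $\|\Pi^{(j)}\|\le Cs^{\max\{m-j,0\}}$. Young's inequality gives $\gamma^js^{m-j}\le\eta s^m+C_\eta\gamma^m$ for $1\le j<m$. So the bracket in (4) is at most $C\gamma^{2m}$ near that zero. Away from the zeros it is negative for small $\gamma$. Item 2 gives the reverse bound.

*Item 4.* For a direct sum, the Hermitian form in (4) is block diagonal.

*Item 5.* For integers $m,n\ge1$ and $s=\zeta-1$, consider

$$
\Pi(\zeta)v=(s^mv_1,\ v_1+s^nv_2).
$$

This is the symbol of a two-input plant whose state stores the last $\max\{m,n\}$ inputs, with $F=0$. We show that its index is $\nu_0=(m+n)/(m+1)$. These ratios exhaust the rationals at least $1$.

For the lower bound on $\Lambda$, take the unit vector $v$ proportional to $(-s^n,1)$. Then $\|\Pi v\|\le|s|^{m+n}$ and $\|\Pi'v\|\ge c|s|^{n-1}$. Choosing $|s|$ as a small multiple of $\gamma^{1/(m+1)}$ gives $\Lambda(\gamma)\ge c\gamma^{2\nu_0}$.

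For the upper bound, let $v$ be any unit vector and $\rho=\|\Pi v\|$. Then $|v_1|\le\rho+|s|^n|v_2|$ and $|s|^{m+n}|v_2|\le C\rho$. Hence $\|\Pi^{(j)}v\|$ is at most $C\rho$ plus at most two terms of the form $C|s|^e|v_2|$, with $\max\{n-j,0\}\le e<m+n$. For each such term, Young's inequality gives

$$
\gamma^j|s|^e|v_2|\le C\gamma^j\rho^{e/(m+n)}\le\eta\rho+C_\eta\gamma^{j(m+n)/(m+n-e)} .
$$

The last exponent is at least $\nu_0$, because $m+n-e\le m+j\le j(m+1)$. Thus $\Lambda(\gamma)\le C\gamma^{2\nu_0}$ for small $\gamma$. ∎

## Appendix B. Proof of Lemma 1

Let $a=\max\{1,\max_t\|\xi_t\|\}$, fix a time $s$, and put $\chi_t=e^{-c|t-s|/a}$. For $0\le i\le d$ we have $|\chi_{t-i}-\chi_t|\le(e^{cd/a}-1)\chi_t$. So, for a small enough constant $c$,

$$
\|(M(\chi\xi))_t-\chi_tz_t\|\le\chi_t,\qquad\|(H(\chi\xi))_t-\chi_ty_t\|\le\tfrac r2\chi_t .
$$

Assumption 1 and (3) give

$$
\langle w_t,y_t\rangle\ge r\|w_t\|,\qquad\langle g_t,z_t\rangle\ge\mu\|z_t\|^2-G\|z_t\|,\qquad\|g_t\|\le G+\lambda\|z_t\|.
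$$

Pair the first equation of (3) with $\chi\xi$, which is supported in $W$:

$$
0\ge\sum_t\chi_t\Big(\langle g_t,z_t\rangle-\|g_t\|+\tfrac r2\|w_t\|\Big)\ge\sum_t\chi_t\Big(\tfrac\mu2\|z_t\|^2+\tfrac r2\|w_t\|-C\Big).
$$

Since $\sum_t\chi_t\le Ca$, we get $\|z_s\|^2+\|w_s\|\le Ca$ for every $s$. Now $\|\xi_s\|\le C\|z_s\|$ gives $a^2\le Ca$. Hence $a\le C$, and then $\|w_s\|\le C$. ∎

## Appendix C. Proof of Lemma 2

Fix a finitely supported $w$ and let

$$
\mathcal D_j=f(\xi^{j+1})-f(\xi^\star)+\langle w,H\xi^{j+1}-y^{j+1}\rangle .
$$

Smoothness and strong convexity give

$$
f(\xi^{j+1})-f(\xi^\star)\le\langle\nabla f(\xi^j),\xi^{j+1}-\xi^\star\rangle+\tfrac{\bar\lambda}2\|\xi^{j+1}-\xi^j\|^2-\tfrac{\bar\mu}2\|\xi^j-\xi^\star\|^2 .
$$

The vector $w^{j+1}$ is normal to $\mathbb Y$ at $y^{j+1}$, and $H\xi^\star\in\mathbb Y$. The update of $\xi$ therefore gives

$$
\langle\nabla f(\xi^j),\xi^{j+1}-\xi^\star\rangle\le\tfrac1{\alpha^j}\langle\xi^j-\xi^{j+1},\xi^{j+1}-\xi^\star\rangle-\langle w^{j+1},H\xi^{j+1}-y^{j+1}\rangle .
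$$

The update of $v$ gives

$$
2\beta^j\langle w-w^{j+1},H\xi^{j+1}-y^{j+1}\rangle\le\|v^j-w\|^2-\|v^{j+1}-w\|^2+\|v^{j+1}-w^{j+1}\|^2,
$$

where the last term is at most $(\beta^j)^2\sigma\|\xi^{j+1}-\xi^j\|^2$. Combine these bounds using $1/\alpha^j=\bar\lambda+\sigma\beta^j=\bar\mu\omega_{j+1}/2$:

$$
\mathcal D_j\le\tfrac{\bar\mu}4\Big(\omega_{j-1}\|\xi^j-\xi^\star\|^2-\omega_{j+1}\|\xi^{j+1}-\xi^\star\|^2\Big)+\frac{\|v^j-w\|^2-\|v^{j+1}-w\|^2}{2\beta^j}.
$$

Multiply by $\omega_j$ and sum. The first part telescopes, and $\omega_j/\beta^j$ is nonincreasing. Let $\bar y\in\mathbb Y$ be the weighted average of the $y^{j+1}$. Jensen's inequality gives

$$
f(\bar\xi)-f(\xi^\star)+\langle w,H\bar\xi-\bar y\rangle\le Ck^{-2}\big(\|\xi^\star\|^2+\|w\|^2\big).
$$

The sequence $H\bar\xi-\bar y$ has at most $|W|+d$ nonzero stages. On those, take $w_t$ of length $b+1$ in its direction, and take $w_t=0$ elsewhere. By Lemma 1 the right side is at most $C|W|/k^2$. By (3),

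$$
f(\bar\xi)-f(\xi^\star)\ge\tfrac{\bar\mu}2\|\bar\xi-\xi^\star\|^2+\langle w^\star,y^\star-H\bar\xi\rangle,
$$

so the left side is at least $c\,\Psi(\bar\xi)$. ∎

## Appendix D. Proof of Lemma 3

Let $(\Pi_jw)_t=j!\sum_i\binom ijH_i^\top w_{t+i}$. This operator has symbol $\zeta^j\Pi^{(j)}(\zeta)$. Newton's formula $\chi_{t+i}=\sum_j\binom ij\Delta^j\chi_t$ gives

$$
H^\top(\chi w)=\chi H^\top w+\sum_{j=1}^d\frac{\Delta^j\chi}{j!}\,\Pi_jw.\tag{7}
$$

Put $D_\ell(I)=\sum_{j=1}^d\ell^{-2j}\|\Pi_jw\|_I^2$. By (7), the left side of the lemma is at most $CD_\ell(I)$. It therefore suffices to prove, for $\eta\le4^{-\nu}$, that

$$
D_\ell(I)\le\eta\|H^\top w\|^2_{I[2\ell]}+C_\eta\ell^{-2\nu}\|w\|^2_{I[2\ell]}.\tag{8}
$$

Let $K\ge1$ and $\ell\ge\max\{K,8d\}$, and now let $\chi$ be a cutoff for $(I,\ell)$. On $I$ we have $\Pi_j(\chi w)=\Pi_jw$. Apply Parseval's identity to $\chi w$, use (4) with $\gamma=K/\ell$, and then use (7):

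$$
\begin{aligned}
K^2D_\ell(I)&\le\|H^\top(\chi w)\|^2+\Lambda(K/\ell)\|\chi w\|^2\\
&\le C\|H^\top w\|^2_{I[\ell]}+CD_\ell(I[\ell])+C(K/\ell)^{2\nu}\|w\|^2_{I[\ell]} .
\end{aligned}
$$

Here $C$ does not depend on $K$. Fix $K$ with $C/K^2\le\eta/2$. Since $D_\ell\le D_{\ell/2}$,

$$
D_\ell(I)\le\tfrac\eta2\|H^\top w\|^2_{I[\ell]}+\tfrac\eta2D_{\ell/2}(I[\ell])+C_K\ell^{-2\nu}\|w\|^2_{I[\ell]}.\tag{9}
$$

We prove (8) by induction over powers of two. For $d\le\ell<\max\{K,8d\}$, it follows from $D_\ell(I)\le C\|w\|^2_{I[d]}$ once $C_\eta$ is large. For larger $\ell$, insert (8) for $(I[\ell],\ell/2)$ into (9). The resulting coefficients are $\frac\eta2(1+\eta)\le\eta$ and $\frac\eta24^\nu C_\eta+C_K$. The latter is at most $C_\eta$ if $C_\eta\ge2C_K$. ∎

## Appendix E. Proof of Theorem 1

Let $\xi,w,z,y,g$ denote the differences between the two solutions. On $I[8\ell]$, (3) and Assumption 1 give

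$$
M^\top g+H^\top w=0,\qquad\langle g_t,z_t\rangle\ge\mu\|z_t\|^2,\qquad\|g_t\|\le\lambda\|z_t\|,\qquad\langle w_t,y_t\rangle\ge0 .
$$

Write $\mathcal E(I)$ for the sum in the theorem. Let $\ell\ge8d$ and let $\chi$ be a cutoff for $(I,\ell)$. Then

$$
\begin{aligned}
c\,\mathcal E(I)&\le\langle\chi g,z\rangle+\langle\chi w,y\rangle\\
&=\big\langle\xi,\ M^\top(\chi g)-\chi M^\top g\big\rangle+\big\langle\xi,\ H^\top(\chi w)-\chi H^\top w\big\rangle .
\end{aligned}
$$

Both commutators are supported in $I[\ell-d]$. The first has norm at most $C\ell^{-1}\|z\|_{I[\ell]}$. For the second, note that $\|w_t\|\le2b$ and

$$
\|H^\top w\|_{I[3\ell]}=\|M^\top g\|_{I[3\ell]}\le C\|z\|_{I[4\ell]}.
$$

By Lemma 3, its squared norm is at most $C\eta\|z\|^2_{I[4\ell]}+4b^2C_\eta\ell^{-2\nu}|I[8\ell]|$. Using $\|\xi_t\|\le C\|z_t\|$ and Young's inequality, we obtain

$$
\mathcal E(I)\le C\big(\ell^{-1}+\sqrt\eta\big)\,\mathcal E(I[4\ell])+C'_\eta\,\ell^{-2\nu}|I[8\ell]|.
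$$

Fix $\eta$ and $\ell_1\ge8d$ so that the first coefficient is at most $4^{-\nu}/2$ for all $\ell\ge\ell_1$.

For $\ell<\ell_1$, the theorem holds with some constant $C_1\ge2C'_\eta$, because $\mathcal E(I)\le C|I|$ by Lemma 1. For $\ell\ge\ell_1$, apply the theorem inductively to $(I[4\ell],\ell/2)$, whose enlarged interval is again $I[8\ell]$. This gives the constant $C_1/2+C'_\eta\le C_1$. ∎

## Appendix F. Proof of Theorem 2

**Preview and work.** We have $8d\le\ell\le N/20<2\ell$. The input at time $t$ depends on $\xi^{\rm a}_s$ for $s<t+\ell$, and hence on plans with $i\le t/\ell+5$. So plan $i$ is not needed before time $(i-5)\ell$. It uses stages up to $(i+13)\ell$, which are visible at time $(i-7)\ell$.

Plan $i$ and the correction $\delta^{(i-1)}$ cost $O(k\ell)$ operations, which we spread over the samples in $[(i-7)\ell,(i-6)\ell)$. Steps 3–5 cost $O(\ell)$ per sample.

**Feasibility.** Because of the floor $q^\ell$, the inner maximum defining $\theta_t$ may be taken over all $s$. Hence $|\theta_{t-i}-\theta_t|\le(q^{-d}-1)\theta_t$ for $0\le i\le d$. By the choice of $q$,

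$$
\|(H\xi)_t-(1-\theta_t)(H\xi^{\rm b})_t\|\le r\theta_t/2 .
$$

Also $(1-\theta_t)a_t\le r\theta_t/2$, since either $\theta_t=1$ or $\theta_t\ge2a_t/r$. So $(H\xi)_t$ is within $r\theta_t$ of $(1-\theta_t)\mathbb Y_t$. As $\mathbb Y_t$ is convex and contains the ball of radius $r$, it contains $(H\xi)_t$.

**Benchmark.** Put $\varepsilon=k^{-2}+\ell^{-2\nu}$. Only plans with $-4\le i\le T/\ell+4$ affect the stages in $[0,T)$. Let $W^\star$ be the union of their windows, and define $\psi_t$ and $\Psi$ by (5) from an optimal pair $(\xi^\star,w^\star)$ of $\mathcal P(W^\star)$.

Since $W^\star\supset[0,T)$, we have $f(\xi^\star)\le\min\mathcal P([0,T))$. Smoothness and (3) give

$$
f(\xi)-f(\xi^\star)\le\langle w^\star,y^\star-H\xi\rangle+\tfrac{\bar\lambda}2\|\xi-\xi^\star\|^2\le C\Psi(\xi).
$$

It remains to prove that $\Psi(\xi)\le C(T\varepsilon+\ell)$.

**The plans.** Let $(\xi^{(i)},w^{(i)})$ be an optimal pair of $\mathcal P(W_i)$, with outputs $y^{(i)}$ and functions $\psi^{(i)}_t$ as in (5). Let $I_i=[(i-4)\ell,(i+4)\ell]$, so that $W_i=I_i[8\ell]$. Lemma 2 and Theorem 1 give

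$$
\|\bar\xi^{(i)}-\xi^\star\|^2_{I_i}\le C\ell\varepsilon.\tag{10}
$$

Put $w=w^\star-w^{(i)}$. Since $\langle w_t^{(i)},y^\star_t-y^{(i)}_t\rangle\le0$, every $y$ satisfies

$$
\psi_t(y)\le\psi^{(i)}_t(y)+\langle w_t,y^\star_t-y^{(i)}_t\rangle+\langle w_t,y_t^{(i)}-y\rangle .
$$

Set $y=(H\bar\xi^{(i)})_t$, multiply by $\chi^{(i)}_t$, and sum over $t$. The first two sums are at most $C\ell\varepsilon$, by Lemma 2 and Theorem 1. The third equals $\langle H^\top(\chi^{(i)}w),\xi^{(i)}-\bar\xi^{(i)}\rangle$.

The sequence $H^\top(\chi^{(i)}w)$ is supported in $I=[(i-1)\ell-d,(i+1)\ell]$, and $I[2\ell+d]\subset I_i$. By (3) and Theorem 1, $\|H^\top w\|^2_{I[2\ell]}\le C\ell\varepsilon$. Lemma 3 then gives $\|H^\top(\chi^{(i)}w)\|^2\le C\ell\varepsilon$. With Lemma 2, the third sum is also at most $C\ell\varepsilon$. Therefore

$$
\sum_t\chi_t^{(i)}\psi_t\big((H\bar\xi^{(i)})_t\big)\le C\ell\varepsilon.\tag{11}
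$$

**The corrections.** Let $e^{(i)}=c^{(i)}-H\delta^{(i)}$ and $p=\ell^{2\nu}e^{(i)}$. Optimality in Step 2 says that $\delta^{(i)}=H^\top p$ on $J_i[2\ell]$. So the optimal value in that step is

$$
V=\|H^\top p\|^2_{J_i[2\ell]}+\ell^{-2\nu}\|p\|^2=\langle c^{(i)},p\rangle=-\big\langle\rho,\ H^\top(\phi^{(i)}p)-\phi^{(i)}H^\top p\big\rangle .
$$

This commutator is supported in $J_i\subset I_i\cap I_{i+1}$. Lemma 3 gives $V\le C\|\rho\|_{J_i}V^{1/2}$, so $V\le C\ell\varepsilon$ by (10). Since $e^{(i)}$ has $O(\ell)$ nonzero stages,

$$
\|\delta^{(i)}\|^2\le C\ell\varepsilon,\qquad\sum_t\|e^{(i)}_t\|\le C\sqrt\ell\,\ell^{-\nu}\sqrt{\ell\varepsilon}\le C\ell\varepsilon.\tag{12}
$$

**The blend.** The $\chi^{(i)}$ are nonnegative and sum to one. Summation by parts in $i$ gives

$$
H\xi^{\rm a}=\sum_i\chi^{(i)}H\bar\xi^{(i)}+\sum_ie^{(i)} .
$$

At each stage only a bounded number of terms are nonzero. Since $\psi_t$ is convex and Lipschitz, (10)–(12) yield

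$$
\sum_{0\le t<T}\Big(\|\xi^{\rm a}_t-\xi^\star_t\|^2+\psi_t((H\xi^{\rm a})_t)\Big)\le C(T+\ell)\varepsilon.\tag{13}
$$

**Clipping and repair.** On $[0,T)$, clipping does not increase the distance to $\xi^\star_t$. It acts only when that distance exceeds $1$, so $\|\xi^{\rm b}_t-\xi^{\rm a}_t\|\le\|\xi^{\rm a}_t-\xi^\star_t\|^2$. By (13), the stages in $[d,T)$ contribute at most $C(T+\ell)\varepsilon$ to $\Psi(\xi^{\rm b})$. The other stages contribute $O(\ell)$ nonzero terms, each bounded. Hence $\Psi(\xi^{\rm b})\le C(T\varepsilon+\ell)$.

Finally,

$$
\sum_{0\le t<T}\theta_t\le Tq^\ell+C\sum_sa_s\le CT\varepsilon+C\Psi(\xi^{\rm b}).
$$

Since $\|\xi_t-\xi^{\rm b}_t\|\le(b+1)\theta_t$, we conclude that

$$
\Psi(\xi)\le2\Psi(\xi^{\rm b})+C\sum_{0\le t<T}\theta_t\le C(T\varepsilon+\ell).\qquad∎
$$

## Appendix G. Proof of Theorem 3

Replacing $f_t$ by $\mu r^2f_t(\cdot/r)$ and $\mathbb Y_t$ by $r\mathbb Y_t$ shows that it suffices to treat $\mu=\lambda=r=1$.

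Let $Q=M^\top M$ and $M(\zeta)=\sum_iM_i\zeta^i$. The operator $Q$ maps the sequence $X\zeta^t$ to $Q(\zeta)X\zeta^t$, where $Q(\zeta)=M(\zeta)^\top M(1/\zeta)$. This matrix is Hermitian positive definite on the unit circle, because $[-F\ \ I]M(\zeta)=I$.

The following lemma turns an approximate solution of the homogeneous optimality conditions into a hard task.

**Lemma 4.** Let $\tau\ge N$. Let $\xi,w$ be real sequences supported in $[0,\tau+d]$, with $\|\xi_t\|\le1$ and $\|w_t\|\le1$. Put $y=H\xi$ and

$$
\mathcal S=\sum_{t\le\tau-N}\|\xi_t\|^2,\qquad\mathcal G=\sum_{t\le\tau}\|(Q\xi+H^\top w)_t\|^2+\sum_t\langle w_t,y_t\rangle_- .
$$

There is $G_0$, depending only on the plant, such that $G\ge G_0$ and $\mathcal G\le\bar\mu^2\mathcal S/32$ imply

$$
\mathcal L(N)\ge\frac{\bar\mu\,\mathcal S}{8(\tau+4d+1)} .
$$

*Proof.* Where $w_t\ne0$, let $n_t=\pm w_t/\|w_t\|$, and let $n_t=0$ elsewhere. Choose the signs to maximize $\|H^\top n\|^2$. Flipping one sign cannot increase this norm, so, by (2),

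$$
\langle n_t,(HH^\top n)_t\rangle\ge\sum_i\|H_i^\top n_t\|^2\ge h_0\quad\text{where }w_t\ne0.
$$

Put $\xi^\circ=H^\top n/h_0$. Where $w_t\neq0$, define

$$
\mathbb Y_t=\big\{y':\ \langle n_t,y'\rangle\le\langle n_t,(H\xi^\circ)_t\rangle+|\langle n_t,y_t\rangle|\big\},
$$

and let $\mathbb Y_t=\mathbb R^{n_y}$ elsewhere. Each set contains the unit ball.

For a sign $\varsigma=\pm1$, with $w^\circ_t=\|w_t\|n_t$, define

$$
\xi^\varsigma=\xi^\circ+\varsigma\xi,\qquad w^\varsigma=w^\circ+\varsigma w,\qquad p^\varsigma=Q\xi^\circ+H^\top w^\circ+\varsigma\mathbf 1_{t>\tau}(Q\xi+H^\top w).
$$

Take $f_t(z)=\frac12\|z\|^2-\langle p_t^\varsigma,u-Fx\rangle$. The norms $\|\nabla f_t(0)\|$ are bounded by a constant $G_0$ of the plant. The sequence $\xi^\varsigma$ is feasible, and

$$
\nabla f(\xi^\varsigma)+H^\top w^\varsigma=\varsigma\mathbf 1_{t\le\tau}(Q\xi+H^\top w).
$$

Each $w^\varsigma_t$ is either $0$ or $2\varsigma w_t=2\|w_t\|n_t$. Hence every feasible $\xi'$ satisfies

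$$
\langle w_t^\varsigma,(H\xi^\varsigma-H\xi')_t\rangle\ge-4\langle w_t,y_t\rangle_- .
$$

Strong convexity, Young's inequality and $\bar\mu\le1$ now give

$$
f(\xi')-f(\xi^\varsigma)\ge\tfrac{\bar\mu}4\|\xi'-\xi^\varsigma\|^2-\tfrac4{\bar\mu}\mathcal G.\tag{14}
$$

All these sequences are supported in the block $[-2d,\tau+2d]$, of length $L=\tau+4d+1$. Place $\lfloor T/L\rfloor$ disjoint translates of the block in $[0,T)$, with independent uniform signs. Then (14) holds for the sum of the translates, with one term $4\mathcal G/\bar\mu$ per block.

At a time $t\le\tau-N$ of a block, the controller's choice $\xi'_t$ is independent of that block's sign. Hence $\mathbb E\|\xi'_t-\xi^\varsigma_t\|^2\ge\|\xi_t\|^2$. The expected loss per block is at least $\bar\mu\mathcal S/4-4\mathcal G/\bar\mu\ge\bar\mu\mathcal S/8$. ∎

Both $\mathcal S$ and $\mathcal G$ are homogeneous of degree two in $(\xi,w)$. It is therefore enough to construct pairs bounded by a constant independent of $N$, and then rescale.

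**Item 1.** Let $h=\Pi(\cdot)v$ have a zero of order $m$ at $\zeta_0$. By (7), $H^\top$ maps the sequence $v\,t^m\zeta_0^t$ to $a\zeta_0^t$, where $a=\zeta_0^mh^{(m)}(\zeta_0)\ne0$. Put $X=-Q(\zeta_0)^{-1}a$ and $\tau=2N$. For $0\le t\le\tau+d$, let

$$
w_t=v\,(t/N)^m\operatorname{Re}\zeta_0^t,\qquad\xi_t=N^{-m}\operatorname{Re}(X\zeta_0^t),
$$

and let both vanish elsewhere.

Then $Q\xi+H^\top w=0$ on $[d,\tau]$. Since $h$ has real coefficients, $h(1/\zeta_0)=0$, so $v^\top y_t=0$ on $[d,\tau+d]$. Only stages with $-d\le t<d$ contribute to $\mathcal G$, and all entries involved there are $O(N^{-m})$. Thus $\mathcal G=O(N^{-2m})$.

If $\zeta_0=\pm1$, then $X$ is real. Otherwise $\|\operatorname{Re}(X\zeta_0^t)\|^2$ has mean $\|X\|^2/2$. In both cases $\mathcal S\ge cN^{1-2m}$ for large $N$. Lemma 4 gives $\mathcal L(N)\ge cN^{-2m}$.

**Item 2.** We use two of the copies and identify a pair of real sequences with one complex sequence. The inner product becomes $\operatorname{Re}(w_t^{\mathsf H}y_t)$. Below, $\Pi$, $H$, $Q$ and $\Lambda$ refer to one copy. It suffices to show that every sequence $N\to\infty$ has a subsequence on which $\mathcal L(N)/\Lambda(1/N)$ is bounded away from zero. Constants may depend on the subsequence.

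*Rescaling the symbol.* Let $(\zeta_N,v)$ attain the maximum in (4) for $\gamma=1/N$. Put

$$
h=\Pi(\cdot)v,\qquad\Gamma^2=\sum_{j\ge1}N^{-2j}\|h^{(j)}(\zeta_N)\|^2,\qquad P_N(s)=\Gamma^{-1}h\big(\zeta_N(1+s/N)\big).
$$

Then $\Gamma^2=\Lambda(1/N)+\|h(\zeta_N)\|^2$. It follows that $\|P_N(0)\|\le1$ and $\sum_{j\ge1}\|P_N^{(j)}(0)\|^2=1$. Along a subsequence, $\zeta_N\to\zeta_0$ and $P_N$ converges to a vector polynomial $P$ of degree $e\ge1$.

The scalar polynomial

$$
R(s)=P(-\bar s)^{\mathsf H}Q(\zeta_0)^{-1}P(s)
$$

has leading term $c(-s^2)^e$ with $c>0$. This term is negative on the ray $\arg s=\frac\pi2(1-1/e)$. We can therefore fix $s$ with $\operatorname{Re}s>0$ and $\operatorname{Re}R(s)<0$. In particular $P(s)\ne0$.

*A slowly growing solution.* Let $\vartheta=\zeta_N(1+s/N)$ and $X=-Q(\vartheta)^{-1}h(\vartheta)$. For large $N$ we have $|\vartheta|>1$ and $c\Gamma\le\|X\|\le C\Gamma$. The sequences $\hat w_t=v\vartheta^t$ and $\hat\xi_t=X\vartheta^t$ satisfy $Q\hat\xi+H^\top\hat w=0$.

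Moreover $1/\bar\vartheta=\zeta_N(1+s_N/N)$ with $s_N\to-\bar s$. Hence, for large $N$ and all $t$,

$$
\operatorname{Re}\big(\hat w_t^{\mathsf H}(H\hat\xi)_t\big)=|\vartheta|^{2t}\operatorname{Re}\big(h(1/\bar\vartheta)^{\mathsf H}X\big)=-|\vartheta|^{2t}\Gamma^2\big(\operatorname{Re}R(s)+o(1)\big)>0 .
$$

*Truncation.* Let $K$ be a positive integer, $\tau=(K+2)N$ and $\chi_t=\phi(t/N)$. Put $(\xi_t,w_t)=\chi_t(\hat\xi_t,\hat w_t)$ for $t\le\tau+d$, and zero afterwards. Only stages with $-d\le t<N+d$ contribute to $\mathcal G$, and there $|\vartheta|^t\le C$.

The derivatives of $P_N$ are bounded near $s$ and $-\bar s$. So $h^{(j)}(\vartheta)$ and $h^{(j)}(1/\bar\vartheta)$ are $O(\Gamma N^j)$ for all $j\ge0$. By (7), $(H^\top w)_t=O(\Gamma)$ on those stages, and also $(Q\xi)_t=O(\Gamma)$. Newton's formula for the backward difference $\Delta_-\chi_t=\chi_{t-1}-\chi_t$ gives

$$
v^{\mathsf H}(H\xi)_t=\sum_{j=0}^d\frac{\Delta_-^j\chi_t}{j!}\,\vartheta^{t-j}\,h^{(j)}(1/\bar\vartheta)^{\mathsf H}X=O(\Gamma^2).
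$$

Thus $\mathcal G\le CN\Gamma^2$ and $\mathcal S\ge cKN\Gamma^2$, with constants independent of $K$.

Fix $K$ so large that $\mathcal G\le\bar\mu^2\mathcal S/32$. The pair $(\xi,w)$ is then bounded independently of $N$. Lemma 4 gives $\mathcal L(N)\ge c\Gamma^2\ge c\Lambda(1/N)$.

**Item 3.** Here $d=m$ and, by (6), $\Pi(\zeta)=(1-\zeta)^m$. Take the pair from item 1 and reset $w_t=0$ for $t<d$. This keeps $\mathcal G=O(N^{-2m})$. The output $y=H\xi$ vanishes on $[d,\tau+d]$ and is $O(N^{-m})$ elsewhere.

In the proof of Lemma 4, use instead $n_t=(-1)^t$ on $[d,\tau+d]$ and $\xi^\circ_t=2^{-m}(-1)^t$ on $[0,\tau+d]$, both zero elsewhere. Then $(H\xi^\circ)_t=n_t$ on $[d,\tau+d]$, and $|(H\xi^\circ)_t|\le1-2^{-m}$ elsewhere.

The half-spaces in that proof become $\{y':n_ty'\le1\}$. For large $N$, both $H\xi^{+1}$ and $H\xi^{-1}$ take values in $[-1,1]$. Shrinking every constraint set to $[-1,1]$ therefore keeps $\xi^\varsigma$ feasible and leaves (14) valid. ∎
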